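\documentclass[final,5p,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{frontmatter}

\title{Data-driven stabilization of nonlinear systems beyond the radius of Taylor's expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guo, De Persis and Tesi obtained a local stabilizer for an unknown nonlinear system from a Taylor model fitted near the equilibrium, provided that a sum of squares program is feasible. This paper determines how large a region of attraction such local data can guarantee under static feedback. The prior knowledge is a log-convex sequence of bounds $M_k$ on the $k$th derivatives of the vector field. Suppose that $\sum_k M_k/M_{k+1}$ diverges. Then finitely many sufficiently accurate samples, arbitrarily close to the equilibrium, yield a certified polynomial stabilizer on any compact set that some $C^1$ feedback exponentially stabilizes within the domain of the bounds. One short experiment suffices if the linearization is controllable. For global bounds, divergence is also necessary. For globally exponentially stabilizable plants that meet global bounds with a factor of three to spare, the best radius guaranteed by $T$ exact samples is of order $\sum_{k\le T}M_k/M_{k+1}$ once this sum is large. We also obtain matching bounds for noisy samples and, for analytic bounds and exact samples, the sharp exponent of the worst-case sample count. The synthesis step is not convex in general.
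\end{abstract}

\end{frontmatter}

\section{Introduction}

A controller for an unknown nonlinear plant can be designed from data only if something is known about the plant in advance. Many designs assume a finite dictionary of functions that spans the vector field \cite{Poly,Cancel}. When no dictionary is available, smoothness can take its place: near the equilibrium, the plant is a polynomial up to a small remainder. The survey \cite{Survey} describes both approaches. Experiments near the equilibrium are attractive because they do not drive an unstable plant far from its operating point. The question studied here is how far from that point their guarantees can reach.

\emph{Related works.} The closest work is that of Guo, De Persis and Tesi \cite{GDT}, which extends the first-order design of \cite{Formulas}. Its main result, \cite[Theorem 3]{GDT}, gives a locally stabilizing polynomial feedback for an input-affine plant whenever a sum of squares (SOS) condition is feasible. The region of attraction (RoA) is then estimated from a derivative bound and the worst-case remainder. Feasibility and the size of the estimate are not guaranteed, and enlarging the estimate is left as an open direction. Taylor models are also used in \cite{Gauss}, and \cite{Martin} combines expansions about several points. For known autonomous systems, \cite{Hoyos} transfers Lyapunov certificates from a Taylor truncation to the full dynamics.

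Regional guarantees can be obtained by sampling throughout the region of interest, as in \cite{Hsieh}; see \cite{KM} for recent work on the sample complexity of Lyapunov-based control. The kernel-based design of \cite{Kernel} uses error bounds that remain valid away from the samples. We are not aware of earlier results that characterize when data confined to a small ball can guarantee a prescribed large region, or how many such samples are needed.

The analytic background is classical. The Denjoy--Carleman theorem characterizes the classes of smooth functions that are determined by their Taylor series \cite[Section 1.3]{Hormander}, and Bang \cite{Bang} gave a quantitative version of its sufficiency part; see also \cite{NSV}. The conditioning of analytic extrapolation is studied in \cite{DT,Trefethen}.

\emph{Contributions.} We consider plants $\dot x=f(x,u)$, not necessarily affine in $u$. Their $k$th derivatives obey known bounds $M_k$, and the ratios $a_k=M_k/M_{k+1}$ are nonincreasing. A single expansion of order $r$ with its worst-case remainder is informative up to a distance of the order of $r$ times the \emph{geometric} mean of $a_1,\dots,a_r$. We show that local data reach $r$ times the \emph{arithmetic} mean,
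\[
\sigma_r=a_1+\dots+a_r ,
\]
and, up to constant factors, no further. For analytic bounds, the first distance stays bounded and the second tends to infinity.

Theorem \ref{thm:design} gives a design whose requirement on the data is checked by linear programming. It succeeds whenever the true plant has a Lyapunov certificate with an explicit range and margin. The main result is Theorem \ref{thm:main}. If $\sigma_r\to\infty$, it replaces the local conclusion of \cite[Theorem 3]{GDT} by stabilization on any compact set that a $C^1$ feedback could exponentially stabilize, within the domain of the bounds, if the model were known. For global bounds, the condition $\sigma_r\to\infty$ is necessary. For each globally exponentially stabilizable plant that satisfies the global bounds $M_k/3$, the best radius from $T$ exact samples is of order $\sigma_T$ once $\sigma_T$ is large, and there is a matching law for noise. For global analytic bounds of width $h$ and exact samples, Theorem \ref{thm:analytic} shows that the worst-case number of samples grows with the range at the exponential rate $\pi/(2h)$.

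These gains have two costs. We use bounds on all derivatives up to the order of the remainder, whereas \cite[Theorem 3]{GDT} uses only a bound on the remainder at the samples. Also, the joint search for a feedback and a Lyapunov function is not convex.

Section \ref{sec:prelim} states the problem and collects the tools. Section \ref{sec:design} contains the design and the experiments, and Section \ref{sec:roa} determines the attainable RoA. Examples and conclusions are given in Sections \ref{sec:examples} and \ref{sec:conclusion}.

\emph{Notation.} The norm $\|\cdot\|$ is Euclidean, $\B_R$ is the closed ball of radius $R$ about the origin, and $\partial_v$ is the derivative in the direction $v$. Gradients are row vectors. A $\theta$-net is a finite set of unit vectors such that every unit vector is within distance $\theta$ of one of them. In $\R^d$ there is one with at most $(1+2/\theta)^d$ elements. The recurring symbols are the following.
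\medskip

\begin{tabular}{ll}
\hline
$M_k$ & Bound on the $k$th derivative\\
$a_k$, $\sigma_r$ & $M_k/M_{k+1}$ and $\sum_{k\le r}a_k$\\
$\rho$, $T$, $\eta$ & Sampling radius, sample count, noise bound\\
$\F$, $\F_r$ & Plants allowed by the prior bounds\\
$\I$, $\I_r$ & Those also consistent with the data\\
\hline
\end{tabular}

\section{Problem Formulation and Preliminaries}\label{sec:prelim}

The plant is
\begin{equation}\label{plant}
\dot x=f(x,u),\qquad f(0,0)=0,
\end{equation}
with $x\in\R^n$ and $u\in\R^m$. Put $z=(x,u)$ and $d=n+m$. The plant is considered on $\D=\B_D\subseteq\R^d$, where $D=\infty$ stands for the whole space.

\begin{assumption}\label{ass}
Positive numbers $M_1,M_2,\dots$ are known such that $a_k=M_k/M_{k+1}$ is nonincreasing. The map $f$ is smooth near $\D$ and, for all $k\ge1$,
\begin{equation}\label{bounds}
\|\partial_v^kf(z)\|\le M_k\qquad\forall z\in\D,\ \|v\|=1 .
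\end{equation}
\end{assumption}

Let $\F$ be the set of plants that satisfy Assumption \ref{ass}. Let $\F_r$ be the set of $C^{r+1}$ plants that satisfy \eqref{bounds} for $k\le r+1$. All plants vanish at the origin. Section \ref{sec:design} uses only $f\in\F_r$.

A dataset consists of points $z_1,\dots,z_T\in\B_\rho$, where $\rho\le D$ is positive and finite, and measured state derivatives $y_i$ with
\begin{equation}\label{data}
\|y_i-f(z_i)\|\le\eta,\qquad i=1,\dots,T .
\end{equation}
The bound $\eta\ge0$ is known. As in \cite{GDT}, the samples may come from one experiment or from many. The feasible sets $\I$ and $\I_r$ consist of the members of $\F$ and $\F_r$ that satisfy \eqref{data}.

We say that the data \emph{guarantee} a set $\K\subset\R^n$ if one feedback $u=\kappa(x)$ has the following property for every plant in $\I$: the origin is asymptotically stable, and every solution from $\K$ keeps $(x,u)$ in $\D$ and converges to the origin.

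\begin{problem}[\emph{Regional stabilization from local data}]
Determine which sets can be guaranteed by data in $\B_\rho$, find a feedback that guarantees them, and determine how many samples, of what accuracy, are needed.
\end{problem}

\subsection{Taylor's expansion}\label{sec:taylor}

If $f\in\F_r$ and $f_r$ is its Taylor polynomial of degree $r$ at the origin, then
\begin{equation}\label{taylor}
\|f(z)-f_r(z)\|\le b_r(z):=\frac{M_{r+1}\|z\|^{r+1}}{(r+1)!}.
\end{equation}
One has $b_r(z)\ge M_1\|z\|$ as soon as $\|z\|$ is at least
\begin{equation}\label{Rtay}
R^{\rm Tay}_r:=\big((r+1)!\,a_1\cdots a_r\big)^{1/r}.
\end{equation}
Suppose that $3f\in\F_r$, that is, $f$ satisfies the bounds $M_k/3$. At such a point $z$,
\[
\|f_r(z)\|\le\tfrac13M_1\|z\|+\tfrac13b_r(z)\le b_r(z),
\]
so \eqref{taylor} allows the velocity to be zero. Hence a test that treats the remainder as an arbitrary vector obeying \eqref{taylor} certifies no state with $\|x\|\ge R_r^{\rm Tay}$. This is so for every feedback and every Lyapunov function, even if $f_r$ is known exactly.

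\subsection{Bang's lemma}

The bounds of intermediate order allow information to be carried beyond $R^{\rm Tay}_r$. We use the following form of Bang's inequality \cite{Bang,NSV}, with $\sigma_0=0$.

\begin{lemma}\label{lem:bang}
Let $0\le j\le s$ be integers and $eR\le\sigma_s-\sigma_j$. Let $\phi\in C^{s+1}[0,R]$ satisfy $|\phi^{(k)}|\le M_k$ for $1\le k\le s+1$, and
\[
|\phi^{(k)}(0)|\le e^{k-1-s}M_k,\qquad 1\le k\le s .
\]
Then $|\phi'|\le e^{-j}M_1$ on $[0,R]$.
\end{lemma}

A proof is included in \ref{app:bang}.

\subsection{Lyapunov certificates}

\begin{definition}[\emph{Certificate}]
Let $0<R\le D$ be finite and $\epsilon\ge0$. Let $\kappa\in C^1(\R^n,\R^m)$ and $V\in C^2(\R^n)$ vanish at the origin, and put
\[
\zeta(x)=(x,\kappa(x)),\qquad\Omega=\{x\in\B_R:V(x)\le1\}.
\]
The pair $(\kappa,V)$ is an \emph{$(R,\epsilon)$-certificate} for $f$, with region $\Omega$, if there is $c>0$ such that, on $\Omega$,
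\begin{equation}\label{cert}
\begin{gathered}
\|\zeta\|<R,\qquad V\ge c\|x\|^2,\\
\nabla V\,f(\zeta)+\epsilon\|\nabla V\|\|\zeta\|\le-c\|x\|^2 .
\end{gathered}
\end{equation}
It \emph{covers} a compact set $\K$ if $\K\subseteq\Omega$ and $V<1$ on $\K$.
\end{definition}

We call $R$ the range and $\epsilon$ the margin. The set $\Omega$ is compact, and $V=1$ and $\dot V<0$ on its boundary. Also $V=O(\|x\|^2)$. Thus $\Omega$ is invariant and the solutions in it converge exponentially. By the Cauchy--Schwarz inequality, if
\begin{equation}\label{close}
\|\tilde f(z)-f(z)\|\le\epsilon'\|z\|\quad\text{on }\B_R,\qquad\epsilon'\le\epsilon,
\end{equation}
then an $(R,\epsilon)$-certificate for $f$ is an $(R,\epsilon-\epsilon')$-certificate for $\tilde f$.

\begin{definition}[\emph{Stabilizable set}]
A compact set $\K$ is \emph{stabilizable} if there is a $C^1$ feedback, vanishing at the origin, for which the closed loop of \eqref{plant} has a Hurwitz linearization and every solution from $\K$ converges to the origin with $(x,u)$ in the interior of $\D$.
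\end{definition}

\begin{lemma}\label{lem:cert}
Let $f$ be of class $C^1$ near $\D$, with $f(0)=0$.

(i) Every stabilizable set is covered by an $(R,\epsilon)$-certificate for some $R$ and some $\epsilon>0$.

(ii) A compact set covered by an $(R,\epsilon)$-certificate is covered by one in which $\kappa$ and $V$ are polynomials.
\end{lemma}

The proof, in \ref{app:cert}, uses standard converse Lyapunov and approximation arguments; compare \cite{Peet}.

\section{Data-driven controller design}\label{sec:design}

Throughout this section $r\ge1$ is fixed and $f\in\F_r$. We use Taylor's expansion only to learn derivatives at the origin. Lemma \ref{lem:bang} then confines the whole feasible set to a thin sector on a ball that can be much larger than $\B_\rho$.

\subsection{Over-approximation of the feasible set}

Let $\mathcal P_r$ be the space of real polynomials in $z$ of degree at most $r$ that vanish at the origin. Put $\gamma_i=\eta+b_r(z_i)$. These numbers play the role of the instantaneous remainder bound in \cite{GDT}.

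\begin{definition}[\emph{Depth}]
Let $1\le s\le r$. The data have \emph{depth $s$} on a set $\mathcal V$ of unit vectors if, for each $v\in\mathcal V$ and $1\le k\le s$, there are weights $c_1,\dots,c_T$ with
\begin{align}
\sum_ic_i\,p(z_i)&=\partial_v^kp(0)\qquad\forall p\in\mathcal P_r,\label{depth1}\\
\sum_i|c_i|\gamma_i&\le e^{k-1-s}M_k .\label{depth2}
\end{align}
\end{definition}

For each $v$ and $k$ this is a linear program. It does not require the data to determine all Taylor coefficients.

Given a finite $R\le D$, put $\bar R=\max\{R,\rho\}$. A \emph{model} is a polynomial map $\hat f$, of any degree, such that
\begin{equation}\label{model}
\begin{gathered}
\hat f(0)=0,\qquad\|y_i-\hat f(z_i)\|\le\eta\quad(1\le i\le T),\\
\|\partial_v^k\hat f\|\le2M_k\text{ on }\B_{\bar R}\quad(\|v\|=1,\ 1\le k\le r+1).
\end{gathered}
\end{equation}
These constraints are convex in the coefficients. They are feasible for high enough degree, with strict derivative bounds. To see this, approximate $f$ by a polynomial in $C^{r+1}(\B_{\bar R})$, and add a small combination of fixed Lagrange polynomials to restore the values of $f$ at $0,z_1,\dots,z_T$.

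\begin{lemma}\label{lem:sector}
Suppose that the data have depth $s$ on a $\theta$-net, and that $eR\le\sigma_s-\sigma_j$ for some $0\le j\le s$. Put
\begin{equation}\label{eps0}
\epsilon_0=3M_1(e^{-j}+\theta).
\end{equation}
Then every model $\hat f$ and every $\tilde f\in\I_r$ satisfy $\|\tilde f(z)-\hat f(z)\|\le\epsilon_0\|z\|$ on $\B_R$.
\end{lemma}

\begin{proof}
Fix a unit vector $w\in\R^n$ and let $\phi=w^\top(\tilde f-\hat f)/3$. Then $\phi(0)=0$, $|\phi(z_i)|\le\eta$, and $|\partial_v^k\phi|\le M_k$ on $\B_{\bar R}$ for $k\le r+1$. The Taylor polynomial $p\in\mathcal P_r$ of $\phi$ therefore satisfies $|p(z_i)|\le\gamma_i$. By \eqref{depth1} and \eqref{depth2}, $|\partial_v^k\phi(0)|\le e^{k-1-s}M_k$ for $k\le s$ and $v$ in the net. Lemma \ref{lem:bang} gives $|\phi(tv)|\le e^{-j}M_1t$ for $0\le t\le R$.

Given $z\in\B_R$, put $t=\|z\|$ and choose $v$ in the net with $\|z-tv\|\le\theta t$. Since $\phi$ is $M_1$-Lipschitz on $\B_R$, we get $|\phi(z)|\le M_1(e^{-j}+\theta)t$. Maximizing over $w$ proves the claim.
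\end{proof}

\subsection{Data-driven stabilizer design}

\begin{theorem}\label{thm:design}
Let $f\in\F_r$, assume the hypotheses of Lemma \ref{lem:sector}, and let $\hat f$ be any model.

(i) If $(\kappa,V)$ is an $(R,\epsilon_0)$-certificate for $\hat f$, then, for every plant in $\I_r$, the feedback $\kappa$ makes the origin exponentially stable and $\Omega$ is an invariant subset of the RoA.

(ii) If the true plant has an $(R,2\epsilon_0)$-certificate covering a compact set $\K$, then $\hat f$ has a polynomial $(R,\epsilon_0)$-certificate covering $\K$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:sector} and the observation at \eqref{close}, the pair in (i) is an $(R,0)$-certificate for every plant in $\I_r$. Since $f\in\I_r$, the same observation makes the pair in (ii) an $(R,\epsilon_0)$-certificate for $\hat f$. Lemma \ref{lem:cert}(ii) replaces it by a polynomial pair.
\end{proof}

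\begin{remark}[\emph{Comparison with \cite{GDT}}]
Part (ii) has no counterpart in \cite[Theorem 3]{GDT}, whose SOS condition fails even for $\dot x=x+u$ with exact data. For any positive remainder bound, the feasible set there contains $\dot x=x+(1+bx)u$ for small $b\ne0$. The condition forces a positive definite $V$ to decrease at every $x\neq0$ for this system. In one dimension this means $x\dot x<0$, which is false at $x=-1/b$.
\end{remark}

\begin{remark}[\emph{Computation}]
We recall that a symmetric polynomial matrix that is positive definite on $\{g_1\ge0,\dots,g_l\ge0\}$, where one constraint describes a ball, equals $S_0+\sum g_iS_i$ with SOS matrices $S_i$ \cite{SH}. Apply the scalar case to $2M_k-w^\top\partial_v^k\hat f(z)$ in the variables $(z,v,w)$. It follows that a model can be found by semidefinite programming.

A polynomial certificate for $\hat f$ can also always be verified by SOS. The last inequality in \eqref{cert} says that
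\[
-\nabla V\big(\hat f(\zeta)+\epsilon\Delta\zeta\big)=:x^\top Q(x,\Delta)x\ge c\|x\|^2
\]
for $x\in\Omega$ and all $\Delta$ of Frobenius norm at most one. Here $Q$ is a symmetric polynomial matrix with $Q(0,\Delta)\succ0$. By compactness, $Q+t(\|x\|^2I-xx^\top)\succ0$ on this set for large $t$, and the cited result applies. The inequality for $V$ is treated in the same way, and that for $\zeta$ is strict.

When $\K$ is a ball, the search for $(\kappa,V)$ of a given degree is a semialgebraic feasibility problem. Under (ii) it succeeds at some degree. We claim no bound on its cost.
\end{remark}

\subsection{Experiments of prescribed depth}

Define
\begin{equation}\label{etar}
\delta_r=\frac{\min\{\rho,\ ra_r/2000\}}{\sigma_r},\qquad
\eta_r=M_1\sigma_r\,\delta_r^{2r}.
\end{equation}
Since $ra_r\le\sigma_r$, we have $\delta_r\le1/2000$.

\begin{proposition}\label{prop:rays}
Let $\mathcal V$ be a finite set of unit vectors and $\ell=\delta_r\sigma_r\le\rho$. Sample at the $r|\mathcal V|$ points $(i\ell/r)v$, where $1\le i\le r$ and $v\in\mathcal V$. If $\eta\le\eta_r$, the data have depth $s=\lceil r/2\rceil$ on $\mathcal V$.
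\end{proposition}

\begin{proof}
Let $p$ be a univariate polynomial of degree at most $r$ with $|p(i\ell/r)|\le1$ for $0\le i\le r$. Its $l$th forward difference at $0$ is at most $2^l$ in modulus. Newton's formula gives, for complex $|t|\le\ell$,
\[
|p(t)|\le\sum_{l=0}^r2^l\binom{r+l-1}{l}\le2^r\binom{2r}{r}\le8^r .
\]
By Cauchy's estimate, $|p^{(k)}(0)|\le k!\,8^r\ell^{-k}$. Lagrange differentiation along the ray through $v$ thus gives weights that satisfy \eqref{depth1} and $\sum|c_i|\le k!\,8^r\ell^{-k}$.

Let $k\le s$ and $l=r+1-k\ge r/2$. We have $M_{r+1}\le M_ka_r^{-l}$ and $(r+1)!/k!\ge l!\ge(l/e)^l$. The remainders contribute to \eqref{depth2} at most
\[
\frac{k!\,8^rM_{r+1}\ell^{l}}{(r+1)!}
\le M_k\Big(\frac{128e\,\ell}{ra_r}\Big)^l
\le\frac{M_k}{(2e)^l}\le\tfrac12e^{k-1-r}M_k .
\]
Since $ia_i\le\sigma_r$ for $i\le r$, we also have $M_k\ge M_1(k-1)!\,\sigma_r^{1-k}$. The noise therefore contributes at most
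\[
k!\,8^r\ell^{-k}\eta_r\le k\,8^r\delta_r^{2r-k}M_k\le\frac{r}{250^r}M_k\le\tfrac12e^{-r}M_k .
\]
Adding the two estimates gives \eqref{depth2}.
\end{proof}

\begin{corollary}\label{cor:count}
Suppose that $f\in\F_r$ has an $(R,\epsilon)$-certificate covering $\K$, with $\epsilon>0$. Put
\[
j=\Big\lceil\ln\frac{12M_1}{\epsilon}\Big\rceil,\qquad
N=\Big\lceil\Big(1+\frac{24M_1}{\epsilon}\Big)^d\Big\rceil .
\]
If $\sigma_r\ge2(eR+\sigma_j)$ and $\eta\le\eta_r$, then at most $Nr$ samples in $\B_\rho$ guarantee $\K$ through a polynomial certificate.
\end{corollary}

\begin{proof}
Condition \eqref{cert} forces $\epsilon<M_1$, so $j\ge1$. Take $\theta=\epsilon/(12M_1)$, which gives $2\epsilon_0\le\epsilon$. Since $a_k$ is nonincreasing, $\sigma_{\lceil r/2\rceil}\ge\sigma_r/2$. Apply Proposition \ref{prop:rays} to a $\theta$-net with at most $N$ elements, and then Theorem \ref{thm:design}.
\end{proof}

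Proposition \ref{prop:rays} requires the choice of initial states. With more samples this can be avoided, by scaling down a single experiment as in \cite{Experiments}.

\begin{proposition}\label{prop:single}
Let the linearization $(A,B)$ of $f\in\F_r$ be controllable. Let $T=\dim\mathcal P_r$ and $0<\tau<\pi/M_1$. Starting from $x(0)=0$, apply the input $\lambda\bar u_l$ on $[l\tau,(l+1)\tau)$ for $0\le l<(n+1)T$. Sample at the times $((n+1)i-1)\tau$, $1\le i\le T$.

For almost every $\bar u$, the following holds for all sufficiently small $\lambda>0$. The experiment stays in $\B_\rho$, and if $\eta\le\lambda^{r+1}$, the data have depth $r$ on the whole unit sphere.
\end{proposition}

\begin{proof}
The eigenvalues of $A$ have modulus at most $M_1<\pi/\tau$, so the sampled linearization is controllable \cite{KHN}. Let $\bar z_i$ be the samples that the linearization produces for $\lambda=1$. The $n$ input values before the $i$th sampling time can assign the state there, and the next value is the sampled input. Hence the linear map $\bar u\mapsto(\bar z_1,\dots,\bar z_T)$ is onto. The interpolation determinant of $\mathcal P_r$ at these points is then a nonzero polynomial in $\bar u$. Fix $\bar u$ outside its zero set.

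By differentiable dependence on parameters, the trajectory is $O(\lambda)$ and $z_i/\lambda\to\bar z_i$. For small $\lambda$ there are thus weights $\bar c_i$, bounded uniformly in $\lambda$ and in the unit vector $v$, such that $\sum\bar c_ip(z_i/\lambda)=\partial_v^kp(0)$ on $\mathcal P_r$. The weights $c_i=\lambda^{-k}\bar c_i$ satisfy \eqref{depth1}, and $\sum|c_i|\gamma_i=O(\lambda^{r+1-k})\to0$ for $k\le r$.
\end{proof}

\section{Region of attraction estimation}\label{sec:roa}

We now show that no other experiment or design can reach essentially further. The obstruction is present for every plant that satisfies the prior bounds with enough slack.

\subsection{The limit of local data}

We need a function that is invisible to the data, obeys the derivative bounds of all orders, and grows linearly beyond a distance of order $\rho+\sigma_r$.

\begin{lemma}\label{lem:ramp}
For any $r\ge1$ and $t_1,\dots,t_r\in[-\rho,\rho]$ there is a smooth $\phi:\R\to\R$ such that

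(a) $\phi(0)=\phi(t_1)=\dots=\phi(t_r)=0$, and $|\phi|\le\eta_r/M_1$ on $[-\rho,\rho]$;

(b) $|\phi^{(k)}|\le1.1\,M_k/M_1$ on $\R$ for every $k\ge1$;

(c) $\phi(t)\ge t-\rho-125\sigma_r$ for all $t$.
\end{lemma}

The construction is given in \ref{app:ramp}.

\begin{theorem}\label{thm:limit}
Let $3f\in\F$ and $r\ge1$, and take any dataset in $\B_\rho$. Suppose that either

(i) $T\le r$, or

(ii) $\eta\ge\eta_r$ and the actual measurement errors are at most $\eta/2$.

Then, for every $z_*\in\D$ with $\|z_*\|\ge3\rho+375\sigma_r$, some plant in $\I$ vanishes at $z_*$. In particular, the data guarantee no state with $\|x\|\ge3\rho+375\sigma_r$, whatever the regularity of the feedback.
\end{theorem}

\begin{proof}
Let $v=z_*/\|z_*\|$. In case (i), apply Lemma \ref{lem:ramp} to the nodes $v^\top z_i$, padded with zeros. In case (ii), take all nodes equal to zero. Define
\begin{equation}\label{perturb}
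\tilde f(z)=f(z)-\frac{f(z_*)}{\phi(\|z_*\|)}\,\phi(v^\top z).
\end{equation}
Then $\tilde f(0)=\tilde f(z_*)=0$. By (c), $\phi(\|z_*\|)\ge\frac23\|z_*\|$, whereas $\|f(z_*)\|\le\frac13M_1\|z_*\|$. The vector coefficient in \eqref{perturb} thus has norm at most $M_1/2$. By (b), $\|\partial_w^k\tilde f\|\le(1/3+0.55)M_k\le M_k$ for every unit vector $w$, so $\tilde f\in\F$.

By (a), $\tilde f(z_i)=f(z_i)$ in case (i), and $\|\tilde f(z_i)-f(z_i)\|\le\eta/2$ in case (ii). Hence $\tilde f\in\I$. Finally, given a feedback $\kappa$ and a state $x$ as in the statement, take $z_*=(x,\kappa(x))$. Either $z_*\notin\D$, or $x$ is a closed-loop equilibrium of a plant in $\I$.
\end{proof}

The sample points in Theorem \ref{thm:limit} are arbitrary, so the bound also applies when they are chosen adaptively.

\subsection{The attainable region}

For $D=\infty$, call $f$ \emph{globally exponentially stabilizable} if there are $\kappa\in C^1$, $V\in C^2$ and $b\ge1$ such that, on $\R^n$,
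\begin{equation}\label{ges}
\begin{gathered}
\|\zeta\|\le b\|x\|,\qquad\|x\|^2\le V\le b\|x\|^2,\\
\|\nabla V\|\le b\|x\|,\qquad\nabla V\,f(\zeta)\le-\|x\|^2/b .
\end{gathered}
\end{equation}
Let $R^*(T,\eta)$ be the supremum of the radii $R_0$ with the following property: there are at most $T$ points in $\B_\rho$ at which every outcome allowed by \eqref{data} guarantees $\{\|x\|\le R_0\}$. Let $r(T,\eta)$ be the largest $r\le T$ such that $\eta\le\eta_l$ for $1\le l\le r$. In particular, $r(T,0)=T$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and fix any sampling radius $\rho$.

(i) If $\sum_kM_k/M_{k+1}=\infty$, every stabilizable set is guaranteed by finitely many samples in $\B_\rho$, for a sufficiently small noise bound $\eta>0$. The feedback and the Lyapunov function can be chosen polynomial. If the linearization is controllable, the samples can be taken from one arbitrarily short experiment that starts at the origin and stays in $\B_\rho$.

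(ii) For $D=\infty$, the first conclusion of (i) holds for all $f\in\F$ if and only if $\sum_kM_k/M_{k+1}=\infty$.

(iii) Let $D=\infty$ and $3f\in\F$, and let $f$ satisfy \eqref{ges}. There are $c,C>0$, depending only on $b$, $d$ and $(M_k)$, such that
\begin{equation}\label{law}
c\,\sigma_r\le R^*(T,\eta)\le3\rho+750\,\sigma_r,\qquad r=r(T,\eta),
\end{equation}
whenever $\sigma_r\ge C$.
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:cert}(i), the set is covered by an $(R,\epsilon)$-certificate with $\epsilon>0$. As $\sigma_r\to\infty$, Corollary \ref{cor:count} applies for large $r$. For a single experiment, use Proposition \ref{prop:single} with small $\tau$ in place of Proposition \ref{prop:rays}.

(ii) Suppose that the series has a finite sum $\sigma_\infty$, and take $f(x,u)=-M_1x/3$. Every compact set is stabilizable. Theorem \ref{thm:limit}(i) shows that no finite dataset guarantees a state of norm at least $3\rho+375\sigma_\infty$.

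(iii) By the definition of $r$, either $T\le r$ or $\eta>\eta_{r+1}$. Exact measurements are one possible outcome. Theorem \ref{thm:limit}, applied with $r+1$, and the inequality $\sigma_{r+1}\le2\sigma_r$ give the upper bound.

For the lower bound put $\epsilon=1/(2b^3)$. By \eqref{ges}, for every $R>0$ the pair $(\kappa,4b^2V/R^2)$ is an $(R,\epsilon)$-certificate covering the ball of radius $R/(4b^2)$. Take $j$ and $N$ from Corollary \ref{cor:count}, and put $C=8N\sigma_j$. If $\sigma_r\ge C$, then $r\ge N$, because $\sigma_r\le ra_1$ and $\sigma_j\ge a_1$. Hence $r'=\lfloor r/N\rfloor\ge r/(2N)$. Since $\sigma_l/l$ is nonincreasing, the choice $R=\sigma_r/(8eN)$ gives
\[
\sigma_{r'}\ge\frac{\sigma_r}{2N}\ge2(eR+\sigma_j).
\]
Moreover $Nr'\le T$ and $\eta\le\eta_{r'}$. Corollary \ref{cor:count}, applied with $r'$, proves \eqref{law} with $c=1/(32eNb^2)$.
\end{proof}

\subsection{Analytic systems}

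For analytic bounds the constant in the exponent can be found exactly. It is the rate at which analytic continuation loses accuracy along a strip \cite{Trefethen}.

\begin{theorem}\label{thm:analytic}
Let $D=\infty$, $\eta=0$ and $M_k=M_1(k-1)!\,h^{1-k}$, with $h>0$.

(i) For $\beta>\pi/(2h)$ and $\epsilon>0$ there is $C$, independent of $f$ and $R$, with the following property. If $f\in\F$ has an $(R,\epsilon)$-certificate, its region is guaranteed by at most $Ce^{\beta R}$ samples in $\B_\rho$.

(ii) For $0<\beta<\pi/(2h)$ there is $\mu>0$ with the following property. For the plant $\dot x=-\mu x$ in $\F$ and all large $R$, at least $e^{\beta R}$ samples in $\B_\rho$ are needed to guarantee a state of norm $R$.
\end{theorem}

The plant in (ii) has $(R,\mu/2)$-certificates, with $\kappa=0$, whose regions are all the balls of radius less than $R$. The two parts therefore match.

\begin{proof}
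For $\beta>0$, the function $\tanh(\beta t/2)$ maps the strip $\Sigma_\beta=\{|\mathrm{Im}\,t|<\pi/(2\beta)\}$ conformally onto the unit disc.

(i) Take $r$ distinct nonzero samples in $\B_\rho$ on each ray of a $\theta$-net, with $\theta=\epsilon/(8M_1)$. For $f_1,f_2\in\I$, a unit vector $w$ and $v$ in the net, put
\[
\psi(t)=\tfrac12w^\top\partial_v(f_1-f_2)(tv).
\]
By Rolle's theorem, $\psi$ has $r$ zeros in $[0,\rho]$. Since $|\psi^{(k)}|\le M_1k!\,h^{-k}$ on $\R$, it extends holomorphically to $\Sigma_\beta$, where it is bounded by $C_1=M_1/(1-\pi/(2\beta h))$. Dividing by the Blaschke product of the zeros gives, for $0\le t\le R$,
\[
|\psi(t)|\le C_1\tanh^r\frac{\beta(R+\rho)}2\le C_1\exp\big(-re^{-\beta(R+\rho)}\big).
\]
This is at most $\epsilon/8$ for some $r=O(e^{\beta R})$. As in Lemma \ref{lem:sector}, it follows that $\|f_1(z)-f_2(z)\|\le\frac\epsilon2\|z\|$ on $\B_R$. Thus any member of $\I$ has an $(R,\epsilon/2)$-certificate with the required region, and any such certificate is valid for all of $\I$.

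(ii) Fix $\alpha\in(\beta,\pi/(2h))$. Given $t_0=0$ and $t_1,\dots,t_T\in[-\rho,\rho]$, put $L=\rho+\alpha^{-1}\ln(T+1)$ and
\[
G(t)=\frac{\ln(1+e^{\alpha(t-L)})}{\alpha},\quad
P(t)=\prod_{l=0}^T\tanh\frac{\alpha(t-t_l)}2 .
\]
On $\Sigma_\alpha$, the numbers $e^{\alpha(t-L)}$ and $e^{\alpha(t-t_l)}$ have positive real part. Hence $|G'|\le1$, $|G|\le|e^{\alpha(t-L)}|/\alpha$, and
\[
|P-1|\le\sum_{l=0}^T\frac2{|1+e^{\alpha(t-t_l)}|}\le\frac{2}{|e^{\alpha(t-L)}|}.
\]
The function $\phi=GP$ vanishes at the nodes, and $|\phi-G|\le2/\alpha$ on $\Sigma_\alpha$. In particular, $\phi(t)\ge t-L-2/\alpha$ for real $t$. The strip $\Sigma_\alpha$ has half-width greater than $h$. Cauchy's estimate therefore gives $|\phi'|\le C_0$ on $|\mathrm{Im}\,t|\le h$, where $C_0\ge1$ depends only on $\alpha$ and $h$. It follows that $|\phi^{(k)}|\le C_0M_k/M_1$ on $\R$.

Choose $\lambda\in(0,1)$ with $(1-\lambda)\alpha>\beta$, and let $\mu=\lambda M_1/(2C_0)$. Suppose that $(1-\lambda)\|z_*\|\ge L+2/\alpha$, and use this $\phi$ in \eqref{perturb} with $t_l=v^\top z_l$. Then $\phi(\|z_*\|)\ge\lambda\|z_*\|$, so the coefficient in \eqref{perturb} has norm at most $M_1/(2C_0)$. Hence $\tilde f\in\I$ and $\tilde f(z_*)=0$. A state of norm $R$ can thus be guaranteed only if
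\[
\ln(T+1)>(1-\lambda)\alpha R-\alpha\rho-2,
\]
which proves the claim.
\end{proof}

\section{Examples}\label{sec:examples}

Table \ref{tab} evaluates \eqref{Rtay} and \eqref{law} for four priors. In its first three rows, $\ln(1/\eta_r)$ is of order $r\ln r$, $r\ln\ln r$ and $r\ln\ln r$, which gives the last column. The last row follows from Theorem \ref{thm:limit}.

\begin{table*}[t]
\centering
\begin{tabular}{lcccc}
\toprule
Prior & $a_k$ & $R_r^{\rm Tay}$ & $R^*(T,0)$ & $\sup_TR^*(T,\eta)$\\
\midrule
Exponential type & $h$ & $\sim hr/e$ & $\Theta(T)$ & $\Theta\big(\ln(1/\eta)/\ln\ln(1/\eta)\big)$\\
Analytic & $h/k$ & $\le2h$ & $\Theta(\ln T)$ & $\Theta(\ln\ln(1/\eta))$\\
Quasi-analytic & $h/(k\ln(k+1))$ & $\to0$ & $\Theta(\ln\ln T)$ & $\Theta(\ln\ln\ln(1/\eta))$\\
Gevrey & $h/k^2$ & $\to0$ & bounded & bounded\\
\bottomrule
\end{tabular}
\caption{The limit for a single Taylor expansion and the best guaranteed radius, for plants as in Theorem \ref{thm:main}(iii). The radius $\rho$ is fixed, $r,T\to\infty$ and $\eta\to0$.}
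\label{tab}
\end{table*}

For a concrete case, consider the unstable plant
\[
\dot x=\arctan x+u,\qquad M_k=5(k-1)!,\quad D=\infty .
\]
The $k$th derivative of $\arctan$ is at most $(k-1)!$ in modulus and $\|\nabla f\|\le\sqrt2$, so $3f\in\F$. Here $R_r^{\rm Tay}=(r+1)^{1/r}\le2$. By Section \ref{sec:taylor}, a single expansion with the remainder bound \eqref{taylor} certifies no state with $|x|\ge2$, at any order and with any data.

On the other hand, $\kappa(x)=-2x$ and $V(x)=x^2$ satisfy \eqref{ges} with $b=3$, and the linearization is controllable. By Theorem \ref{thm:main}, every bounded interval is guaranteed by one sufficiently accurate experiment in an arbitrarily small neighborhood of the origin. The best radius from $T$ exact samples is of order $\ln T$.

\section{Conclusion}\label{sec:conclusion}

Under log-convex derivative bounds, the reach of data collected near an equilibrium is governed by the partial sums of $M_k/M_{k+1}$. When these diverge, local data can guarantee every stabilizable set. For globally exponentially stabilizable plants that satisfy the bounds with slack, the sums give the optimal radius up to constant factors. Large regions demand very accurate measurements, and Theorem \ref{thm:limit} shows that no static design can avoid this. It remains open to find the optimal dependence on the dimension, the optimal sample count along a single trajectory, and a convex synthesis with the same guarantees.

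\begin{thebibliography}{99}
\small

\bibitem{GDT} M. Guo, C. De Persis, P. Tesi, Data-driven stabilizer design and closed-loop analysis of general nonlinear systems via Taylor's expansion, arXiv:2209.01071 (2022).

\bibitem{Poly} M. Guo, C. De Persis, P. Tesi, Data-driven stabilization of nonlinear polynomial systems with noisy data, IEEE Trans. Autom. Control 67 (2022).

\bibitem{Cancel} C. De Persis, M. Rotulo, P. Tesi, Learning controllers from data via approximate nonlinearity cancellation, arXiv:2201.10232 (2022).

\bibitem{Survey} T. Martin, T. B. Sch\"on, F. Allg\"ower, Guarantees for data-driven control of nonlinear systems using semidefinite programming: A survey, Annu. Rev. Control 56 (2023) 100911.

\bibitem{Formulas} C. De Persis, P. Tesi, Formulas for data-driven control: Stabilization, optimality, and robustness, IEEE Trans. Autom. Control 65 (2020).

\bibitem{Gauss} T. Martin, T. B. Sch\"on, F. Allg\"ower, Gaussian inference for data-driven state-feedback design of nonlinear systems, arXiv:2211.05639 (2022).

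\bibitem{Martin} T. Martin, F. Allg\"ower, Data-driven system analysis of nonlinear systems using polynomial approximation, IEEE Trans. Autom. Control 69 (2024).

\bibitem{Hoyos} J. D. Hoyos, Z. Lu, S. Mou, Stability transfer for autonomous systems via higher-order Taylor-truncated Lyapunov certificates, arXiv:2610.17604 (2026).

\bibitem{Hsieh} C. Hsieh, M. Waga, K. Suenaga, Certifying Lyapunov stability of black-box nonlinear systems via counterexample guided synthesis, arXiv:2503.00431 (2025).

\bibitem{KM} A. Koochakzadeh, J. G. Makin, Sharp sample complexity for Lyapunov-based control of unknown systems, arXiv:2612.00518 (2026).

\bibitem{Kernel} Z. Hu, C. De Persis, P. Tesi, Learning controllers from data via kernel-based interpolation, in: Proc. IEEE Conf. Decision and Control, 2023.

\bibitem{Hormander} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, 2nd ed., Springer, 1990.

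\bibitem{Bang} T. Bang, The theory of metric spaces applied to infinitely differentiable functions, Math. Scand. 1 (1953).

\bibitem{NSV} F. Nazarov, M. Sodin, A. Volberg, Lower bounds for quasianalytic functions, I. How to control smooth functions, Math. Scand. 95 (2004).

\bibitem{DT} L. Demanet, A. Townsend, Stable extrapolation of analytic functions, Found. Comput. Math. 19 (2019).

\bibitem{Trefethen} L. N. Trefethen, Quantifying the ill-conditioning of analytic continuation, BIT Numer. Math. 60 (2020).

\bibitem{Peet} M. M. Peet, Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions, IEEE Trans. Autom. Control 54 (2009).

\bibitem{SH} C. W. Scherer, C. W. J. Hol, Matrix sum-of-squares relaxations for robust semi-definite programs, Math. Program. 107 (2006).

\bibitem{Experiments} C. De Persis, P. Tesi, Designing experiments for data-driven control of nonlinear systems, arXiv:2103.16509 (2021).

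\bibitem{KHN} R. E. Kalman, Y. C. Ho, K. S. Narendra, Controllability of linear dynamical systems, Contrib. Differential Equations 1 (1963).

\bibitem{Khalil} H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.

\bibitem{Boas} R. P. Boas, Entire Functions, Academic Press, 1954.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:bang}}\label{app:bang}

Put $g_k=|\phi^{(k)}|/(e^{k-1}M_k)$ and $g=\max_{1\le k\le s+1}g_k$. Then $g_k\le e^{1-k}$ everywhere, and $g(0)\le e^{-s}$.

Suppose that $g(t_0)\le e^{-q}$ for some $1\le q\le s$. Let $\bar g=\max\{e^{-q},g_1,\dots,g_q\}$, so that $g\le\bar g$. For $k\le q$ and $t\ge t_0$,
\[
g_k(t)\le g_k(t_0)+\frac e{a_k}\int_{t_0}^tg_{k+1}\le e^{-q}+\frac e{a_q}\int_{t_0}^t\bar g .
\]
The last expression also bounds $\bar g(t)$. By Gronwall's inequality, $g(t)\le e^{1-q}$ for $t_0\le t\le\min\{R,t_0+a_q/e\}$. Applying this successively for $q=s,s-1,\dots,j+1$ gives $g_1\le e^{-j}$ on $[0,R]$. \qed

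\section{Proof of Lemma \ref{lem:cert}}\label{app:cert}

(i) Let $\kappa$ be the feedback in the definition of a stabilizable set. Convergence from the compact set $\K$ is uniform, so these solutions stay in $U=\{\|\zeta(x)\|<R\}$ for some finite $R\le D$. Let $\mathcal A\supseteq\K$ be the RoA of the closed loop restricted to $U$. By \cite[Theorem 4.17]{Khalil}, there is a smooth positive definite function $W$ on $\mathcal A$, with compact sublevel sets, such that $\dot W<0$ away from the origin.

Let $x^\top Px$ be a strict Lyapunov function of the closed-loop linearization. Let $\chi\ge0$ be smooth, compactly supported in $\mathcal A$, and equal to one near the origin. For small $\lambda>0$, the function $W_1=W+\lambda\chi\,x^\top Px$ satisfies $W_1\ge c\|x\|^2$ and $\dot W_1\le-c\|x\|^2$ on each compact subset of $\mathcal A$, for some $c>0$ depending on the subset. Rescale it so that $W_1<1$ on $\K$.

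Compose $W_1$ with a smooth nondecreasing function that is the identity on $[0,2]$ and constant on $[3,\infty)$. Extend the result by that constant outside $\mathcal A$, and call it $V$. Then $(\kappa,V)$ is an $(R,0)$-certificate covering $\K$. Since $\|\nabla V\|\|\zeta\|=O(\|x\|^2)$ on $\Omega$, it is an $(R,\epsilon)$-certificate for small $\epsilon>0$.

(ii) Note that $\nabla V(0)=0$. Choose $t>0$ with $(1+t)V<1$ on $\K$. For any $\lambda>0$ there are polynomials $\tilde V$ and $\tilde\kappa$ within $\lambda$ of $(1+t)V$ in $C^2(\B_R)$ and of $\kappa$ in $C^1(\B_R)$, such that $\tilde V$, $\nabla\tilde V$ and $\tilde\kappa$ vanish at the origin. For small $\lambda$, the new region is contained in $\Omega$, the bound $\|(x,\tilde\kappa(x))\|<R$ holds there, and $\tilde V<1$ on $\K$. The other two expressions in \eqref{cert} differ from those for $(\kappa,(1+t)V)$ by $O(\lambda)\|x\|^2$. Hence \eqref{cert} holds for the new pair with a smaller $c$. \qed

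\section{Proof of Lemma \ref{lem:ramp}}\label{app:ramp}

Write $a=a_r$ and $\sigma=\sigma_r$, and put $q=\lceil8\sigma/a\rceil$. Since $\sigma\ge ra$, we have $8r\le q\le9\sigma/a$. We first build a ramp of finite smoothness, using convolutions of box functions as in the classical construction \cite[Section 1.3]{Hormander}. We then remove its high frequencies without changing its values at the nodes.

\emph{Step 1: the ramp.} Take independent random variables, one uniform on each of $[0,2a_1],\dots,[0,2a_r]$ and $5q$ more uniform on $[0,2ea]$. Let $\chi$ be the density of their sum plus $\rho$, and put
\[
H(t)=\int\max\{t-t',0\}\,\chi(t')\,dt' .
\]
Then $H''=\chi$, $0\le H'\le1$, and $H=0$ on $(-\infty,\rho]$. The mean of $\chi$ is $\rho+\sigma+5eqa\le\rho+124\sigma$, so
\begin{equation}\label{Hlow}
H(t)\ge t-\rho-124\sigma .
\end{equation}
The derivative of the uniform density on $[0,2a_l]$ is a measure of total variation $1/a_l$. Placing one derivative on each of the first $k-1$ factors gives
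\begin{equation}\label{Hder}
|H^{(k)}|\le\frac1{a_1\cdots a_{k-1}}=\frac{M_k}{M_1},\qquad1\le k\le r+1 .
\end{equation}
Put $\Gamma=\prod_{l\le r}(a/a_l)\le1$. The transform $\hat\chi(\xi)=\int\chi(t)e^{-\ii\xi t}dt$ satisfies
\begin{equation}\label{decay}
|\hat\chi(\xi)|\le\Gamma\,(ea\xi)^{-5q},\qquad\xi\ge1/a .
\end{equation}

\emph{Step 2: interpolation by low frequencies.} Append $q$ zeros to the list $t_1,\dots,t_r$. This gives $\nu=q+r\le9q/8$ nodes. Put $\omega=1/(a\nu)$ and $w_l=e^{\ii\omega t_l}$. For $\xi\ge1/a$, write $\xi=\xi_0+p\omega$ with $p$ an integer and $0\le\xi_0<\omega$. Then $\nu\le p\le\nu a\xi$. Let $Q_p$ be the remainder of $w^p$ on division by $\prod_{l\le\nu}(w-w_l)$, and define
\[
E_\xi(t)=e^{\ii\xi_0t}Q_p(e^{\ii\omega t}).
\]
This exponential sum has its frequencies in $[0,1/a]$. The difference $e^{\ii\xi t}-E_\xi(t)$ vanishes at every node, and to order at least $q$ at $t=0$.

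The divided difference of order $l$ of $w^p$ is the sum of all $\binom pl$ monomials of degree $p-l$ in $w_1,\dots,w_{l+1}$, and each has modulus one. By Newton's form of $Q_p$, the moduli of the coefficients of $E_\xi$ sum to at most
\begin{equation}\label{coef}
\sum_{l<\nu}2^l\binom pl\le(a\xi)^\nu\sum_{l<\nu}\frac{(2\nu)^l}{l!}\le e^{2\nu}(a\xi)^\nu .
\end{equation}

\emph{Step 3: the correction.} Define $\phi=H-\psi$, where
\[
\psi(t)=-\frac1\pi\,\mathrm{Re}\int_{1/a}^\infty\frac{\hat\chi(\xi)}{\xi^2}\big(e^{\ii\xi t}-E_\xi(t)\big)\,d\xi .
\]
By \eqref{decay} and \eqref{coef}, we may differentiate $q$ times under the integral. For $0\le k\le q$,
\begin{equation}\label{psi}
\begin{aligned}
|\psi^{(k)}|&\le\frac{\Gamma e^{-5q}(1+e^{2\nu})}{\pi a^k}\int_{1/a}^\infty\frac{d\xi}{\xi^2}\\
&\le\Gamma e^{-2q}a^{1-k}.
\end{aligned}
\end{equation}
The case $k=0$ gives $|\psi|\le a\le\sigma$. Together with \eqref{Hlow}, this proves (c).

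For $1\le k\le r+1$ one has $\Gamma a^{1-k}\le M_k/M_1$. Thus \eqref{Hder} and \eqref{psi} prove (b) for these $k$. By Fourier inversion,
\[
\begin{aligned}
\phi''(t)={}&\frac1\pi\,\mathrm{Re}\int_0^{1/a}\hat\chi(\xi)e^{\ii\xi t}\,d\xi\\
&-\frac1\pi\,\mathrm{Re}\int_{1/a}^\infty\frac{\hat\chi(\xi)}{\xi^2}E_\xi''(t)\,d\xi .
\end{aligned}
\]
Hence $\phi''$ is the Fourier transform of a finite measure supported in $[-1/a,1/a]$, and $\phi$ is smooth. Bernstein's inequality \cite{Boas} states that $\sup|g'|\le a^{-1}\sup|g|$ for every such transform $g$. For $k>r+1$ it gives
\[
|\phi^{(k)}|\le1.1\,a^{r+1-k}M_{r+1}/M_1\le1.1\,M_k/M_1,
\]
because $a_l\le a$ for $l>r$. This completes (b).

On $[-\rho,\rho]$ we have $\phi=-\psi$, so $\phi$ vanishes at the nodes. Since $\psi$ vanishes to order $q$ at the origin, \eqref{psi} with $k=0$ and $k=q$ gives, on this interval,
\[
|\phi|\le\sigma e^{-2q}\min\Big\{1,\frac{(\rho/a)^q}{q!}\Big\}.
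\]
If $\delta_r=\rho/\sigma$, then
\[
\frac{(\rho/a)^q}{q!}\le\Big(\frac{e\rho}{qa}\Big)^q\le\delta_r^q\le\delta_r^{2r}.
\]
Otherwise $\delta_r=1/(2000\Lambda)$, where $\Lambda=\sigma/(ra)\ge1$. Since $\ln(2000\Lambda)\le8\Lambda$, we get $\delta_r^{2r}\ge e^{-16\sigma/a}\ge e^{-2q}$. In both cases $|\phi|\le\sigma\delta_r^{2r}=\eta_r/M_1$, which proves (a). \qed

\end{document}
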